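\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}

\title{A Short Analysis of Learning-Augmented Skip Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the search time bound of Fu, Nguyen, Seo, Zesch, and Zhou for learning-augmented skip lists. If item $i\in[n]$ has true query frequency $f_i$ and predicted frequency $p_i$, then the expected search time is at most $7+2\sum_i f_i\min(\log\frac{1}{p_i},\log n)$. The original bound has $20$ in place of $7$ and is stated with probability $0.99$. Our proof consists of one inequality for geometric random variables and a telescoping sum. We also examine the strict reading of the original statement, in which $99\%$ of the individual skip lists satisfy the bound. When every step is counted, we show that this is false if promotions are independent, and true, by a proof of a few lines, if the promotions in each level share one coin.
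\end{abstract}

\section{Introduction}
Predictions from machine learning models have become a common ingredient in data structure design~\cite{KraskaBCDP18}. The theory of \emph{learning-augmented algorithms}~\cite{MitzenmacherV20} asks that such a structure benefit from good predictions and lose little from bad ones. For searching an ordered set with predicted query frequencies, \cite{LinLW22} studied binary search trees, and \cite{FuNSZZ24,ZeynaliKH24} obtained both guarantees with skip lists. In this paper, we simplify the proof of the main theorem of \cite{FuNSZZ24}, which bounds the search time of their skip list. We do not treat their separate results on KD trees.

\textbf{Skip lists.}
A skip list~\cite{Pugh90} on $[n]=\{1,\ldots,n\}$ is a nested sequence of sorted lists, called levels, each preceded by a dummy head. Level $0$ holds all items. A search for $i$ starts at the head of the highest nonempty level. It steps right if the next item exists and is at most $i$, steps down otherwise, and stops as soon as it reaches $i$. The \emph{search time} $T_i$ is the total number of steps, which is also the measure used in the lower bound of \cite{FuNSZZ24}.

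\textbf{Predicted frequencies.}
Queries are drawn from an unknown distribution $f$ on $[n]$, and the skip list is built from a predicted distribution $p$. With logarithms in base $2$ and $\log\frac10=\infty$, put
\[
L_i=\min\left(\log\frac{1}{p_i},\log n\right),\qquad L=\sum_{i=1}^n f_iL_i .
\]
Theorem 2.1 of \cite{FuNSZZ24} asserts that, with probability at least $0.99$ over the construction, a random query has expected search time at most $20+2L$.

\subsection{Our Contributions}

\textbf{A short proof of the expected search time.}
For the skip list of \cite{FuNSZZ24}, we show that $\E[T_i]\le 7+2L_i$ for every item $i$, with no exceptional event (Theorem~\ref{thm:main}). The proof follows a single quantity, the amount by which the height of an item overshoots a threshold. Overshoots above a running maximum pay for the right steps, and they telescope to at most the number of down steps. Overshoots above the fixed threshold $\lceil\log n\rceil$ bound the number of down steps.

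\textbf{Consistency and robustness.}
The usual consequences are immediate. The expected search time is at most $7+2\log n$ for any predictions. If $p_i\ge\alpha f_i$ for all $i$, it is at most $7+2\Ent(f)+2\log\frac1\alpha$, where $\Ent(f)=\sum_i f_i\log\frac{1}{f_i}$.

\textbf{The meaning of the probability $0.99$.}
The argument in \cite{FuNSZZ24} combines a bound on the number of levels, valid with probability $0.99$, with a bound on the cost of each level, valid in expectation over the coins. What it controls is therefore an average over the coins as well as the query. This is the statement we prove: Theorem~\ref{thm:main} gives it on an event of probability $1$, and Proposition~\ref{prop:independent}(a) checks it on the particular event used in \cite{FuNSZZ24}.

Taken literally, the original wording says more, namely that $\Pr[\sum_i f_iT_i\le 20+2L]\ge 0.99$. With independent coins this is false (Proposition~\ref{prop:false}). It needs an extra term of order $\sqrt{L}$, and we show that such a term suffices. The literal statement does hold if only right steps are charged. It also holds with all steps charged if the same promotion rule is run with one coin per level (Theorem~\ref{thm:shared}).

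\textbf{Comparison to \cite{FuNSZZ24}.}
The original proof has six lemmas. It analyzes a waiting time in each level, groups the items by predicted frequency to bound the number of levels, and then conditions on that bound. The conditioning lowers the promotion probabilities below $\frac12$, an effect that the proof does not account for. Our proof needs no waiting times, grouping, or conditioning on the number of levels.

\textbf{Comparison to \cite{Pugh90,TarjanLT21}.}
The closest earlier arguments concern uniform weights. The idea that right steps and down steps balance on average comes from the backward analysis of \cite{Pugh90}. Like us, \cite[Lemma 2]{TarjanLT21} scans the items leftward from the target. That proof extracts a sequence of relevant coin flips and stops it at a cutoff height, and the maximum height is then handled by a separate tail sum. We replace both parts with Lemma~\ref{lem:overshoot}, a two-line calculation about a single item that also absorbs the predictions. No auxiliary coin sequence or stopping argument remains.

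\section{Learning-Augmented Skip Lists}
\label{sec:skip}
In this section, we recall the construction of \cite{FuNSZZ24} and give the complete proof of its expected search time. Algorithm~\ref{alg:skip} uses the thresholds from their pseudocode. Its coins are independent unless we say otherwise.

\begin{algorithm}[!htb]
\caption{The skip list of \cite{FuNSZZ24}}
\label{alg:skip}
\begin{algorithmic}[1]
\Require{A predicted distribution $p$ on $[n]$}
\State{Let level $0$ be $[n]$}
\For{$\ell=1,2,\ldots$, as long as level $\ell-1$ is nonempty,}
\For{each item $j$ of level $\ell-1$}
\If{$np_j\ge 2^{\ell-1}$}
\State{Promote $j$ to level $\ell$}\Comment{$j$ is \emph{forced}}
\Else
\State{Promote $j$ to level $\ell$ with probability $\frac12$}
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Every item $i$ satisfies $\E[T_i]\le 7+2L_i$. Hence for every query distribution $f$, the expected search time is at most $7+2\sum_{i=1}^n f_i\min\left(\log\frac{1}{p_i},\log n\right)$.
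\end{theorem}

Let $h_j$ be the highest level containing $j$, and let $H=\max_j h_j$. Item $j$ is forced up to level $d_j$, the least nonnegative integer with $2^{d_j}>np_j$. Thus $\Pr[h_j\ge d_j+k]=2^{-k}$ for integers $k\ge0$, and $\E[h_j]=d_j+1$. Since $\max(1,np_j)\le 2^{d_j}\le 1+2np_j$, we have
\begin{equation}
\label{eq:weights}
\log n-d_i\le L_i\qquad\text{and}\qquad\sum_{j=1}^n 2^{d_j}\le 3n .
\end{equation}
Write $x^+=\max(x,0)$. We use each half of the following inequality once.

\begin{lemma}
\label{lem:overshoot}
For every item $j$ and integer $m$, we have $\Pr[h_j\ge m]\le\E[(h_j-m)^+]\le 2^{d_j-m}$.
\end{lemma}
\begin{proof}
If $m\ge d_j$, the middle term is $\sum_{\ell>m}2^{d_j-\ell}$, and all three terms are equal. If $m=d_j-k$ with $k\ge1$, the claim reads $1\le k+1\le 2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le j<i$, let $M_j=\max(h_{j+1},\ldots,h_i)$. The search reaches $i$ in level $h_i$, after $H-h_i$ down steps. It lands on an item $j<i$ only if $h_j\ge M_j$, because a taller item in $(j,i]$ would carry it past $j$ before it descends to level $h_j$. Let $R_i$ count the items $j<i$ with $h_j\ge M_j$. Including the last step onto $i$, we get
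\begin{equation}
\label{eq:steps}
T_i\le 1+R_i+(H-h_i).
\end{equation}
Now $h_j$ is independent of $M_j$, and $(h_j-M_j)^+=M_{j-1}-M_j$. So the first half of Lemma~\ref{lem:overshoot} gives
\begin{equation}
\label{eq:right}
\E[R_i]=\sum_{j=1}^{i-1}\Pr[h_j\ge M_j]\le\sum_{j=1}^{i-1}\E[M_{j-1}-M_j]=\E[M_0-h_i]\le\E[H-h_i].
\end{equation}
The second half, with $m=\lceil\log n\rceil$, gives
\begin{equation}
\label{eq:down}
\E[H]\le m+\sum_{j=1}^n\E[(h_j-m)^+]\le m+\frac{3n}{2^m}\le\log n+4 .
\end{equation}
Therefore $\E[T_i]\le 1+2\,\E[H-h_i]\le 1+2(\log n+3-d_i)\le 7+2L_i$.
\end{proof}

\section{High-Probability Guarantees}
\label{sec:whp}
In this section, we turn to the literal reading of \cite[Theorem 2.1]{FuNSZZ24}. Nothing here is needed for Theorem~\ref{thm:main}. Let $K=\lfloor 10+\log n\rfloor$, and let $\calE=\{H<K\}$ be the event, used in \cite{FuNSZZ24}, that there are at most $10+\log n$ levels. By (\ref{eq:weights}),
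\begin{equation}
\label{eq:event}
\Pr[\calE]\ge 1-\sum_{j=1}^n2^{d_j-K}\ge 1-\frac{3}{512}>0.99,\qquad\text{and on $\calE$,}\quad H-h_i\le 9+L_i\ \text{ for all $i$.}
\end{equation}

We first show that the literal statement holds under a suitable coupling of the coins. In each level, number the unforced items from left to right, and let one fresh fair coin decide whether the odd or the even ones are promoted. Each unforced item is still promoted with probability $\frac12$, as Algorithm~\ref{alg:skip} prescribes. So each $h_j$ keeps its distribution, and (\ref{eq:event}) remains valid. This coupling is for a fixed set of items, and we make no claim about maintaining it under updates.

\begin{theorem}
\label{thm:shared}
With one coin per level, with probability at least $0.99$, we have $T_i\le 19+2L_i$ for all $i$ at once, and hence $\sum_i f_iT_i\le 19+2L$ for every $f$.
\end{theorem}
\begin{proof}
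A right step in level $\ell$ lands on an item absent from level $\ell+1$, since otherwise the search would have reached that item earlier. Of any two neighbors in a level, at least one is promoted. So the search takes at most one right step in each of the levels $H,\ldots,h_i$, and $T_i\le 1+2(H-h_i)$. Now apply (\ref{eq:event}).
\end{proof}

We next return to independent coins, for which the literal statement fails, even if $20$ is replaced by any other constant.

\begin{proposition}
\label{prop:false}
Let $n$ be a sufficiently large power of two, let $p$ be uniform, and let $f_n=1$, so that $L=\log n$. Then $\sum_i f_iT_i>20+2L+\sqrt{L}$ with probability at least $\frac15$.
\end{proposition}

Finally, we record the forms of the probability $0.99$ guarantee that independent coins do provide.

\begin{proposition}
\label{prop:independent}
For all distributions $p$ and $f$, the following hold.
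\begin{enumerate}
\item[(a)] $\E[\sum_i f_iT_i\mid\calE]\le 11+2L$.
\item[(b)] With probability at least $0.99$, the number of right steps, averaged over $f$, is at most $20+2L$.
\item[(c)] With probability at least $0.99$, we have $\sum_i f_iT_i\le 16+2L+13\sqrt{L+4}$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:false} follows from the central limit theorem, and Proposition~\ref{prop:independent} from repeating the scan in (\ref{eq:right}) with other functions of the running maximum. Both proofs are in Appendix~\ref{app:proofs}.

\appendix

\section{Additional Related Works}
Algorithm~\ref{alg:skip} can be viewed as the randomized biased skip list of \cite{BagchiBG05} with weights $w_j=2^{d_j}$. Their bound $O(1+\log(W/w_i))$, where $W=\sum_j w_j$, already gives Theorem~\ref{thm:main} up to a constant factor. The biased zip-zip trees of \cite{GilaGT23} are a binary search tree analogue. A textbook analysis of ordinary skip lists, carried out level by level, appears in \cite[Section 4.4]{Morin13}.

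Several of our ingredients are classical. The correspondence between right steps and weak records of the heights underlies \cite{KirschenhoferP94,Prodinger96}. Bounding an expected maximum by a threshold plus a sum of overshoots, as in (\ref{eq:down}), is a device of \cite{LaiR76}. Limit laws for path lengths in ordinary skip lists go back to \cite{Devroye92}, and Proposition~\ref{prop:false} is an elementary instance of these known fluctuations. Theorem~\ref{thm:shared} combines the bounded gaps of deterministic skip lists~\cite{MunroPS92} with the random choice of odd or even positions used in quantile summaries~\cite{AgarwalCHPWY13}. Our proofs do not invoke results from any of these works.

\section{Missing Proofs from Section~\ref{sec:whp}}
\label{app:proofs}
Throughout this appendix, the coins are independent.

\subsection{Fluctuations of the Search Time}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
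Let $n=2^k$. Every item has $d_j=1$. Add items $0,-1,-2,\ldots$ with independent heights of the same distribution. Start a walk at item $n$ in level $1$. The walk moves up if its current item belongs to the next level, and otherwise moves to the previous item of its current level. Each move is decided by a fresh fair coin, since locating the previous item of a level reveals nothing about promotions out of that level. Hence the number $B$ of moves needed to reach level $k-3$ is distributed as the number of tosses needed to see $k-4$ heads. For $t=\lceil 2k+\sqrt{k}\rceil+30$, the central limit theorem gives, as $k\to\infty$,
\[
\Pr[B>t]=\Pr\left[\mathrm{Bin}(t,\tfrac12)<k-4\right]\longrightarrow\Pr\left[N(0,1)<-\tfrac{1}{\sqrt2}\right]>0.23 .
\]
Except with probability $(1-16/n)^n\le e^{-16}$, some item of $[n]$ has height at least $k-3$. The walk cannot pass that item below level $k-3$, so its first $B$ moves stay within $[n]$. Apart from the initial $h_n-1$ moves up, these moves retrace the search for $n$ backwards, because the search enters each item it visits at that item's highest level. Thus $T_n\ge B-(h_n-1)$. Finally, $h_n-1\le10$ except with probability $2^{-11}$. So for large $k$, we have $T_n>20+2k+\sqrt{k}$ with probability at least $0.23-e^{-16}-2^{-11}>\frac15$.
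\end{proof}

\subsection{Conditioning on the Number of Levels}

\begin{proof}[Proof of Proposition~\ref{prop:independent}(a)]
Given $\calE$, the heights remain independent, each conditioned on $h_j<K$. Let $a_j=\Pr[h_j\ge K]=2^{d_j-K}$ and $\varphi(x)=x+2^{x+1-K}$. For an integer $x<K$, let $I$ be the indicator of $x\le h_j<K$. If $x\ge d_j$, then
\[
\E[(h_j-x-1)I]=-(K-x)a_j,\qquad
\E[2^{h_j+1-K}I]=(K-x)a_j,\qquad
\E[2^{x+1-K}I]\le 2a_j .
\]
The first identity holds because $h_j-x-1$ has mean $0$ given $h_j\ge x$, and mean $K-x$ given $h_j\ge K$. The other two follow from $\Pr[h_j=\ell]=2^{d_j-\ell-1}$ for $\ell\ge d_j$. Together they give
\[
\E[(\varphi(h_j)-\varphi(x)-1)I]\ge-2a_j .
\]
This extends to $x<d_j$, since lowering $x$ below $d_j$ leaves $I$ unchanged and decreases $\varphi(x)$. Dividing by $1-a_j\ge0.99$, we obtain
\[
\Pr[h_j\ge x\mid\calE]\le\E[(\varphi(h_j)-\varphi(x))^+\mid\calE]+3a_j .
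\]
Take $x=M_j$ and telescope as in (\ref{eq:right}). Since $2^{H+1-K}\le1$ on $\calE$ and $\sum_j a_j\le\frac{3}{512}$,
\[
\E[R_i\mid\calE]\le\E[\varphi(H)-\varphi(h_i)\mid\calE]+\tfrac{9}{512}\le\E[H-h_i\mid\calE]+2 .
\]
Conditioning on $H<K$ cannot increase the mean of $H$, and $h_i\ge d_i$ always. So $\E[H-h_i\mid\calE]\le L_i+4$ by (\ref{eq:weights}) and (\ref{eq:down}). By (\ref{eq:steps}), $\E[T_i\mid\calE]\le 11+2L_i$, and we average over $f$.
\end{proof}

\subsection{Tail Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:independent}(b) and (c)]
Let $0<\varepsilon\le\frac12$, $m=\lceil\log n\rceil$, and $\Phi(x)=(1-\varepsilon)^{-(m-x)^+}$. The function $\Phi$ is nonincreasing and at least $1$. Let $g$ be geometric, with $\Pr[g\ge k]=2^{-k}$ for integers $k\ge0$. For every integer $y$,
\[
(1+\varepsilon)\,\E[\Phi(y+g)]=\Phi(y)+\varepsilon\Pr[y+g\ge m].
\]
This is clear for $y\ge m$. For $y<m$ it follows by downward induction, splitting on whether $g=0$ and using $\Phi(y+1)=(1-\varepsilon)\Phi(y)$. Given $h_j\ge x$, the height $h_j$ is distributed as $\max(x,d_j)+g$. Hence for every integer $x$,
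\[
\E\left[(1+\varepsilon)^{\mathbf{1}[h_j\ge x]}\,\Phi(\max(x,h_j))\right]\le\Phi(x)+\varepsilon\Pr[h_j\ge m]\le\Phi(x)\left(1+\varepsilon2^{d_j-m}\right).
\]
Reveal $h_i,h_{i-1},\ldots,h_1$ in this order, and apply this inequality with $x=M_j$ for each $j<i$. By (\ref{eq:weights}),
\[
\E\left[(1+\varepsilon)^{R_i}\right]\le\E\left[(1+\varepsilon)^{R_i}\Phi(M_0)\right]\le\Phi(d_i)\prod_{j=1}^{i-1}\left(1+\varepsilon2^{d_j-m}\right)\le(1-\varepsilon)^{-(L_i+1)}e^{3\varepsilon}.
\]
Let $R=\sum_i f_iR_i$. The AM--GM inequality with weights $f_i$ now gives
\begin{equation}
\label{eq:moment}
\E\left[(1+\varepsilon)^{R}(1-\varepsilon)^{L+1}\right]\le\sum_{i=1}^n f_i\,\E\left[(1+\varepsilon)^{R_i}(1-\varepsilon)^{L_i+1}\right]\le e^{3\varepsilon}.
\end{equation}

For (b), the average number of right steps is at most $1+R$. With $\varepsilon=\frac12$, Markov's inequality and (\ref{eq:moment}) give
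\[
\Pr[R>19+2L]\le e^{3/2}\,2^{L+1}(2/3)^{19+2L}\le 2e^{3/2}(2/3)^{19}<0.01 .
\]

For (c), take $\varepsilon=1/\sqrt{L+4}$. By Markov's inequality and (\ref{eq:moment}), with probability at least $1-\frac{1}{256}$,
\[
R\ln(1+\varepsilon)\le(L+1)\ln\frac{1}{1-\varepsilon}+3\varepsilon+\ln256 .
\]
Since $\ln(1+\varepsilon)\ge\frac{\varepsilon}{1+\varepsilon}$ and $\ln\frac{1}{1-\varepsilon}\le\frac{\varepsilon}{1-\varepsilon}$, this implies
\[
R\le(1+4\varepsilon)(L+1)+5+\frac{9}{\varepsilon}\le L+6+13\sqrt{L+4}.
\]
If $\calE$ also holds, then (\ref{eq:steps}) and (\ref{eq:event}) give $\sum_i f_iT_i\le 10+L+R\le16+2L+13\sqrt{L+4}$. The total failure probability is at most $\frac{1}{256}+\frac{3}{512}<0.01$.
\end{proof}

\end{document}
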